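# A Sharp Limit on the Convergence Rate of Deterministic Newton Methods with Several Right-Hand Sides for Monotone Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Path-following methods for the monotone linear complementarity problem of order $n$ reduce $x^Ty$ by a factor $1-c/\sqrt n$ per linear system solved, and extrapolation has been used to raise $c$. We ask how large $c$ can be as $n\to\infty$. We consider deterministic algorithms, in exact real arithmetic, that use the matrix only through Newton systems or products with at most $p$ right-hand sides each. Any extrapolation is free. For every fixed $p$, we prove that no such algorithm can guarantee $c>2$. We also give a continuation algorithm with $c=\sqrt2$ for $p=1$ and $c=2-O(\ln^2p/p)$ for large $p$. The supremum of the attainable constants over all $p$ is therefore exactly $2$. For $p=1$ we show only that the best constant lies in $[\sqrt2,2]$.

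## 1. INTRODUCTION

Given $q\in R^n$ and a real $n\times n$ matrix $M$ that is positive semidefinite but not necessarily symmetric, the monotone linear complementarity problem (LCP) asks for $(x,y)$ with

$$y=Mx+q,\qquad (x,y)\ge0,\qquad x^Ty=0. \tag{1}$$

Path-following methods solve a sequence of Newton systems

$$Y\Delta x+X\Delta y=r,\qquad \Delta y=M\Delta x, \tag{2}$$

where $X=\operatorname{diag}(x)$ and $Y=\operatorname{diag}(y)$. They reduce $x^Ty$ by a factor of about $1-c/\sqrt n$ per system. Kojima, Mizuno, and Yoshise [10] obtained $c=1/8$, and an Euler predictor gave $c=1/5$ in [4]. Ding [3] reached $c=2/7$ by placing a linear extrapolation, which costs no system, between two Newton steps. He suggested that more frequent or higher-order extrapolation would do better still. For linear programming, the full-step analysis in [14] gives $1/\sqrt2$, and Hildebrand [7] optimizes the Newton step for self-concordant functions. We know of no published constant above $1$ for (1).

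In the other direction, Todd and Ye [15] show that certain long-step methods need order $n^{1/3}$ iterations. Redundant Klee–Minty cubes give exponents near $1/2$ for methods that stay close to the central path [2, 12]. These results concern particular families of methods and put no limit on $c$.

In this paper we ask where the sequence of constants must end. To allow every kind of extrapolation, we use the following model. An algorithm is given $q$ and a point of the central path. It learns about $M$ only through *calls*. In a call it names a matrix $R$ with at most $p$ columns, and obtains either $MR$ or $(M+D)^{-1}R$, for a positive semidefinite $D$ of its choice with $M+D$ nonsingular. Between calls it may do any deterministic computation with real numbers.

Solving (2) is one call with $D=X^{-1}Y$. The methods of [3, 4, 10] have $p=1$, and the largest-step method [6] has $p=2$. A right-hand side that depends on an earlier solution, as in [11], needs a new call. Methods that work with a full inverse, such as [9], are outside the model.

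Let $c_p$ be the supremum of all $c$ such that, for all large $n$, some algorithm guarantees for every $k$ a feasible point whose gap $x^Ty$ has been reduced by $(1-c/\sqrt n)^k$ after $k$ calls. We prove

$$\sqrt2\le c_1\le c_2\le\cdots\le2,\qquad c_p=2-O\!\left(\frac{\ln^2p}{p}\right)\quad(p\to\infty). \tag{3}$$

The algorithm behind (3) uses Darvay's square-root direction [1] and moving targets as in [8]. Its new feature is that a bounded number of badly centered coordinates are treated without linearization and recentered slowly. The bound $c_p\le2$ uses a resisting oracle in the sense of Nemirovsky and Yudin [13]. For smooth convex minimization, an exact constant of this kind was found by Drori [5].

Section 2 states the algorithm and Section 3 analyzes it. Section 4 proves that $2$ cannot be exceeded, and Section 5 lists what remains open.

## 2. THE ALGORITHM

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $e$ for a vector of ones, and $e_i$ for a unit coordinate vector. Let

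$$S_{\rm int}=\{(x,y)>0:\ y=Mx+q\}.$$

For a point of $S_{\rm int}$ put $v_i=\sqrt{x_iy_i}$ and $V=\operatorname{diag}(v)$.

Fix an integer $N\ge2$, let $\psi(t)=t(2N-t)$, and define

$$\sigma_N=\sum_{t=1}^{N-1}\frac1{\psi(t)},\qquad h_N=\sqrt{(1-N^{-2})(1-\sigma_N)},\qquad p_N=1+\sum_{t=1}^{N-2}\left\lfloor\frac{N^2-1}{\psi(t)}\right\rfloor .$$

Partial fractions and the identity $\psi(N-1)=N^2-1$ give

$$\sigma_N\le\frac{1+\ln 2N}{2N}<1,\qquad p_N\le(N^2-1)\sigma_N\le\frac{N(1+\ln2N)}2. \tag{4}$$

We start from $(x^0,y^0)\in S_{\rm int}$ and $\rho_0>0$ such that

$$v^0\le\rho_0e,\qquad \sum_i\bigl(1-(v_i^0/\rho_0)^2\bigr)\le1-N^{-2}. \tag{5}$$

A point of the central path, where $v^0=\rho_0e$, qualifies. For a tolerance $\epsilon>0$ the method is as follows.

*Step 0:* Set $k:=0$.

*Step 1:* Put $\rho_{k+1}=\rho_k/(1+h_N/\sqrt n)$ and

$$w_i=\rho_{k+1}\min\left\{1,\ \frac{v_i^k}{\rho_k}+\frac1N\right\},\qquad I_k=\left\{i:\ \frac{v_i^k}{\rho_k}<1-\frac1N\right\}.$$

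*Step 2:* In one call, solve (2) at $(x^k,y^k)$ for $r=2V^k(w-v^k)$ and for $r=e_i$, $i\in I_k$. Denote the solution pairs by $\Delta^0$ and $\Delta^i$.

*Step 3:* Set $(x^{k+1},y^{k+1})=(x^k,y^k)+\Delta^0+\sum_{i\in I_k}\lambda_i\Delta^i$, with the $\lambda_i$ chosen so that

$$x_i^{k+1}>0,\qquad x_i^{k+1}y_i^{k+1}=w_i^2\qquad(i\in I_k).$$

*Step 4:* Set $k:=k+1$. Stop if $(x^k)^Ty^k<\epsilon$, and otherwise return to Step 1.

REMARK 1. We shall see that $|I_k|\le p_N-1$. Step 3 is thus a quadratic system whose size is bounded independently of $n$, and we take it to be solved exactly. For $N=3$ it is at most one quadratic equation. For $N=2$ the set $I_k$ is empty, and the method is the full-step method of [1] with a longer step.

REMARK 2. One may also start as in [3], from a point with $\|XYe-\mu e\|\le\theta\mu$ and $\mu=x^Ty/n$, for any $\theta\le\sqrt3/2$. Such a point has $\|v-\sqrt\mu\,e\|\le\theta\sqrt\mu$. By Lemma 3.1 below, one step with $w=\sqrt\mu\,e$ and $I=\emptyset$ then yields (5) with $\rho_0=\sqrt\mu$.

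## 3. CONVERGENCE ANALYSIS

Let $(x,y)\in S_{\rm int}$. For another pair $(\bar x,\bar y)$ define

$$s_i=\frac{y_i\bar x_i+x_i\bar y_i}{2v_i},\qquad b_i=\frac{y_i\bar x_i-x_i\bar y_i}{2v_i}.$$

Then $\bar x_i\bar y_i=s_i^2-b_i^2$, and both factors are positive exactly when $s_i>|b_i|$. Steps 2 and 3 look for a pair such that

$$\bar y=M\bar x+q,\qquad s_i=w_i\ \ (i\notin I),\qquad \bar x_i>0,\ \ \bar x_i\bar y_i=w_i^2\ \ (i\in I). \tag{6}$$

LEMMA 3.1. *For every $w>0$ and every index set $I$, the system (6) has a unique solution, and*

$$\sum_{i\notin I}b_i^2\le\|w-v\|^2.$$

*Proof.* We have $(\bar x_i-x_i)(\bar y_i-y_i)=(s_i-v_i)^2-b_i^2$. For $i\in I$ this equals $(w_i-v_i)^2-2v_i(s_i-w_i)$, and $s_i\ge w_i$. Since $M$ is positive semidefinite, every solution satisfies

$$\sum_{i\notin I}b_i^2+2\sum_{i\in I}v_i(s_i-w_i)\le\|w-v\|^2. \tag{7}$$

Move the target along the segment from $v$ to $w$. At $v$, the pair $(x,y)$ solves (6). By (7), all solutions along the segment are bounded, so their coordinates in $I$ are also bounded away from zero. The set of targets on the segment that admit a solution is therefore closed. It is also open, because the Jacobian with respect to $\bar x$ is, after scaling its rows, $M$ plus a positive diagonal matrix. This proves existence.

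The difference of two solutions has $\Delta x_i\Delta y_i\le0$ for each $i$, with equality only when both factors vanish. As $\Delta x^T\Delta y\ge0$, the two solutions coincide. ■

We measure the centering of coordinate $i$ by $d_i^k=N(1-v_i^k/\rho_k)$. Then

$$\psi(d_i^k)=N^2\bigl(1-(v_i^k/\rho_k)^2\bigr),\qquad I_k=\{i:\ d_i^k>1\},$$

and $d_i^{k+1}=d_i^k-1$ for $i\in I_k$. Put $I_{-1}=\emptyset$.

PROPOSITION 3.1. *For every $k\ge0$:*

(i) $(x^k,y^k)\in S_{\rm int}$, *and* $0\le d_i^k\le N-1$ *for all* $i$;

(ii) $\sum_{i\notin I_{k-1}}\psi(d_i^k)\le N^2-1$;

(iii) $|I_k|\le p_N-1$.

*Proof.* The function $\psi$ is increasing and concave on $[0,N]$. For $k=0$, (i) and (ii) follow from (5). Assume that they hold up to $k$.

Let the *age* of $i$ be the largest $t\ge0$ such that $i$ belongs to all of $I_{k-1},\dots,I_{k-t}$. An index of age $t$ has $d_i^k+t=d_i^{k-t}\le N-1$ and $i\notin I_{k-t-1}$. If $t\ge1$, then $d_i^k>0$. Hence every age is at most $N-2$, and (ii) gives

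$$\sum_{i\text{ of age }t}\psi(d_i^k+t)\le N^2-1. \tag{8}$$

A member of $I_k$ of age $t$ has $t+1\le N-2$ and contributes at least $\psi(t+1)$ to (8). This proves (iii).

Let $\delta_i=\min\{d_i^k,1\}$. Then

$$\psi(d_i^k+t)\ge\psi\bigl(\delta_i(t+1)\bigr)\ge\delta_i\psi(t+1)\ge\delta_i^2\psi(t+1).$$

Dividing (8) by $\psi(t+1)$ and summing over the ages gives $\|\delta\|^2\le(N^2-1)\sigma_N$. By Step 1,

$$\frac{w-v^k}{\rho_{k+1}}=\frac{\delta}{N}-\frac{h_N}{\sqrt n}\,\frac{v^k}{\rho_k}.$$

This is a difference of nonnegative vectors, and $v^k\le\rho_ke$. Therefore

$$\frac{\|w-v^k\|^2}{\rho_{k+1}^2}\le(1-N^{-2})\sigma_N+h_N^2=1-N^{-2}.$$

For $i\notin I_k$ we have $w_i=\rho_{k+1}$. Lemma 3.1 now gives $|b_i|<w_i$ for these indices, so the new point is positive. It also gives

$$\sum_{i\notin I_k}\psi(d_i^{k+1})=\frac{N^2}{\rho_{k+1}^2}\sum_{i\notin I_k}b_i^2\le N^2-1.$$

In particular $0\le d_i^{k+1}\le N-1$ for $i\notin I_k$. For $i\in I_k$ the same bounds follow from $d_i^{k+1}=d_i^k-1$. ■

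Since $v^k\le\rho_ke$, we obtain our first main result.

THEOREM 3.1. *Let $M$ be positive semidefinite and let (5) hold. Each iteration of the algorithm solves one Newton system with at most $p_N$ right-hand sides, and*

$$(x^k)^Ty^k\le n\rho_0^2\left(1+\frac{h_N}{\sqrt n}\right)^{-2k}.$$

The constant in the rate is $2h_N$. Some values follow.

| $N$ | 2 | 3 | 5 | 10 |
|---|---|---|---|---|
| $p_N$ | 1 | 2 | 5 | 14 |
| $2h_N$ | $\sqrt2$ | 1.549 | 1.682 | 1.810 |

With one right-hand side, the constant is almost five times that of [3]. For large $p$, take $N=\lfloor p/\ln p\rfloor$. Then (4) gives $p_N\le p$ and $2h_N=2-O(\ln^2p/p)$.

The usual analysis of a full-step method shows that a neighborhood is preserved by one step for every positive semidefinite matrix. Such a proof would remain valid if the scaled matrix changed from step to step. The next result shows that no proof of this kind can improve on $\sqrt2$.

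PROPOSITION 3.2. *Start from $v=e$. At each step a method chooses $a\in R^n$, and an opponent then chooses a positive semidefinite $M$. With $\Delta x+\Delta y=2a$ and $\Delta y=M\Delta x$, the next vector is given by $\bar v_i^2=(v_i+\Delta x_i)(v_i+\Delta y_i)$. Suppose the method always keeps both factors positive. Then, for large $n$, the opponent can ensure that after $k$ steps*

$$\|v\|^2\ge n\exp\left(-\sqrt2\,(k+1)/\sqrt n-O(k/n)\right).$$

*Proof.* Rescale at each step so that $\|v\|^2=n$. Let $w=v+a$, and let $w_j$ be its least entry. The opponent takes $\Delta x=a+b$ and $\Delta y=a-b$ with $b=\pm\|a\|e_j$, choosing the sign so that $\Delta x\ne0$ when $a\neq0$. Since $\Delta x^T\Delta y=0$, a skew-symmetric $M$ realizes this choice. Positivity forces $\|a\|<w_j\le1+\|a\|/\sqrt n$, so $\|a\|=O(1)$.

Let $m=v_i\le1$ be the least entry of $v$, and put $h^2=\|a\|^2-a_i^2$. Then

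$$\|\bar v\|^2=n+2v^Ta\ge n\bigl(1-2h/\sqrt n-O(1/n)\bigr).$$

We have $0<w_j\le\min\{m+a_i,\ 1+O(n^{-1/2})\}$. Treating $a_i\ge1-m$ and $a_i<1-m$ separately gives $w_j^2-a_i^2\le2m-m^2+O(n^{-1/2})$. The least entry $\bar m$ of the rescaled $\bar v$ satisfies $\bar m^2=w_j^2-a_i^2-h^2+O(n^{-1/2})$. Since $2m-2m^2\le\frac12$,

$$h^2\le\tfrac12+m^2-\bar m^2+O(n^{-1/2}).$$

Now use $2h\le\sqrt2\,(h^2+\frac12)$ and sum over the steps. ■

## 4. THE LOWER BOUND

We return to a fixed matrix and to the full model of Section 1. We construct $M$ while the algorithm runs, eliminating three coordinates at a time. A nonnegative complementary pair $z^*$ will then certify that the gap is still large.

Fix $p$ and $\eta\in(0,1)$. All constants in $O(\cdot)$ depend only on $p$ and $\eta$, and $n$ is large.

For an index set $F$, let $H_F=R^F\times R^F$. Its elements are written $z=(x,y)$, it carries the form $[z,z']=x^Ty'+y^Tx'$, and $\mathbf e=(e,e)$. A subspace is *Lagrangian* if it has dimension $|F|$ and the form vanishes on it. A *query of excess $s$* is a pair of subspaces $\mathcal N\subset\mathcal S$ of dimensions $|F|$ and $|F|+s$, such that the form is negative definite on $\mathcal N$.

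Let $T\subset F$ be an ordered triple and $F'=F\setminus T$. Let $C\in R^{F'\times3}$ and $A\in R^{3\times3}$ satisfy $A+A^T=2C^TC$. The vectors

$$x_T=-A\gamma,\qquad y_T=\gamma,\qquad x_{F'}=y_{F'}=C\gamma\qquad(\gamma\in R^3)$$

form a subspace $\mathcal V$ on which the form vanishes. Its orthogonal space $\mathcal V^\perp$ is given by

$$x_T=A^Ty_T-C^T(x_{F'}+y_{F'}). \tag{9}$$

We call the map

$$\pi:\mathcal V^\perp\to H_{F'},\qquad \pi z=(x_{F'}-Cy_T,\ y_{F'}-Cy_T)$$

a *reduction*. It subtracts the element of $\mathcal V$ with the same $y_T$ and then drops the coordinates in $T$. It is therefore onto, has kernel $\mathcal V$, and preserves the form.

LEMMA 4.1. *The preimage under $\pi$ of a Lagrangian subspace is Lagrangian. If $(\mathcal N,\mathcal S)$ is a query of excess $s$, then $(\pi(\mathcal N\cap\mathcal V^\perp),\pi(\mathcal S\cap\mathcal V^\perp))$ is a query of excess at most $s$. Its excess is at most $s-1$ if $\mathcal S\cap\mathcal V\ne0$.*

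*Proof.* The first claim is a count of dimensions. The space $\mathcal N\cap\mathcal V^\perp$ has dimension at least $|F'|$ and is mapped injectively onto a negative definite subspace of $H_{F'}$. Its dimension is thus exactly $|F'|$. Hence $\dim(\mathcal S\cap\mathcal V^\perp)\le|F'|+s$, and $\pi$ annihilates $\mathcal S\cap\mathcal V$. ■

Now let $\alpha\in\{0,1\}$, and consider a query of excess $2-\alpha$ or more, with $n/2+3\le|F|\le n$. In the coordinates $a=(x+y)/2$, $b=(x-y)/2$ we have $x^Ty=\|a\|^2-\|b\|^2$. So $\mathcal N=\{a=\Lambda b\}$ for a matrix $\Lambda$ with $\|\Lambda\|<1$. The space $\mathcal S$ contains a vector with $b=0$ and $a=r$, where $\|r\|=1$. If $\alpha=0$ we can and do require $e^Tr=0$.

Interchanging $x_i$ and $y_i$ changes the sign of column $i$ of $\Lambda$. It preserves the form, the vector $\mathbf e$, the orthant, and $x+y$. We may therefore assume $\Lambda_{ii}\le0$ for all $i$, and we regard these interchanges as part of the reduction.

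Call a triple $T$ of distinct indices *admissible* if

$$|\Lambda_{ii'}|,\quad|r_i|,\quad|(\Lambda^Tr)_i|,\quad|(\Lambda^Te)_i|/\sqrt n\quad\le\quad n^{-1/4}\qquad(i\ne i'\text{ in }T).$$

The squared Frobenius norm of $\Lambda$ is at most $|F|$, and the three vectors have norm at most $1$. Hence all but a fraction $O(n^{-1/2})$ of $F^3$ is admissible.

LEMMA 4.2. *Let $T$ be admissible, $u=e/\sqrt{|F'|}\in R^{F'}$, and $\omega=(\alpha+\eta,\eta,\eta)^T$. There is a random reduction, taking two values, such that $\mathcal S\cap\mathcal V\ne0$,*

$$C=u\omega^T+\varphi\,(0,1,-1),\qquad e^T\varphi=0,\qquad\|\varphi\|+\|A\|=O(1),$$

*and, for every $f\in R^F$,*

$$|\mathbb E\,f_{F'}^T\varphi|=O\bigl(\|f_T\|+\|(\Lambda^Tf)_T\|+n^{-1/4}\|f\|\bigr). \tag{10}$$

*Proof.* For real $\gamma_1$ and $\tau$, put $\gamma=(\gamma_1,\frac12,-\frac12)^T$. Define $b$, supported on $T$, and $a$ by

$$(\Lambda_{TT}-I)b_T=\gamma-\tau r_T,\qquad a=\Lambda b+\tau r.$$

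This vector lies in $\mathcal S$ and has $y_T=\gamma$ and $x_{F'}=y_{F'}=a_{F'}$. Admissibility and $\Lambda_{ii}\le0$ give

$$\|(\Lambda_{TT}-I)^{-1}\|\le1+o(1),\qquad |u^T(\Lambda b)_{F'}|=O(n^{-1/4})\|b\|,\qquad|u^Tr_{F'}|\le\alpha+o(1).$$

Consequently the linear equation

$$(\alpha+\eta)\gamma_1=u^Ta_{F'} \tag{11}$$

determines $\gamma_1$ as an affine function of $\tau$. It yields $b=b^0+\tau b^1$ with

$$b^0\ne0,\qquad\|b^0\|=O(1),\qquad\|b^1\|\le\frac{\alpha}{\alpha+\eta}+o(1).$$

The quadratic $\tau\mapsto\|a\|^2-\|b\|^2$ has bounded coefficients and is negative at $0$. Its leading coefficient is at least

$$1+2r^T\Lambda b^1-\|b^1\|^2\ge1-(1+\eta)^{-2}-o(1)>0.$$

So it has one positive and one negative root, both $O(1)$. Choose $\tau$ at random between them with $\mathbb E\tau=0$. Then $x^Ty=0$.

Put $\varphi=(I-uu^T)a_{F'}$ and define $C$ as in the statement. By (11), $C\gamma=a_{F'}$. The vector $\chi=-x_T-C^TC\gamma$ satisfies $\gamma^T\chi=-x^Ty=0$. Hence

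$$A=C^TC+(\chi\gamma^T-\gamma\chi^T)/\|\gamma\|^2$$

has $A+A^T=2C^TC$ and $A\gamma=-x_T$. Our vector thus lies in $\mathcal V$. The bounds on $\varphi$ and $A$ hold because $a$ and $b$ are $O(1)$ and $\|\gamma\|^2\ge\frac12$. Finally $\mathbb E\varphi=(I-uu^T)(\Lambda b^0)_{F'}$, which gives (10). ■

We can now describe the construction. Let the algorithm make $k$ calls and then output $x$. Add a first call for $Me$, which supplies $q=e-Me$, and a last call for $M(x-e)$. Each call will be met by $p$ reductions, so there are $J=p(k+2)$ reductions in all. We assume $J\le n/6$.

For $0\le l<J$, let $\alpha_l=1$ if $p$ divides $l+1$, and $\alpha_l=0$ otherwise. Define

$$m_l=n-3l,\qquad\rho_0=1,\qquad\rho_{l+1}=\rho_l\left(1-\frac{\alpha_l+3\eta}{\sqrt{m_{l+1}}}\right),\qquad\Phi=m_J\rho_J^2,\qquad\nu=\frac{\Phi}{n^4}.$$

These numbers are known in advance. The map $\Theta(x,y)=(x+\nu y,\ y+\nu x)$ is invertible. If $\mathcal L$ is Lagrangian, the two halves of $\Theta z$ have inner product $\nu\|z\|^2$ for every $z\in\mathcal L$. So $\Theta\mathcal L$ is the graph of a positive definite matrix $M$.

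A call with data $D$ and $R$ defines

$$\mathcal N=\Theta^{-1}\{y+Dx=0\},\qquad\mathcal S=\Theta^{-1}\{y+Dx\in\operatorname{range}R\}.$$

For a product with $M$, replace $y+Dx$ by $x$. On $\mathcal N$ we have $(1+\nu^2)x^Ty\le-\nu\|z\|^2$. This is therefore a query of excess at most $p$, and $\mathcal L\cap\mathcal S$ determines the answer to the call.

To answer a call, first pass its query through all earlier reductions by Lemma 4.1. Then apply Lemma 4.2 $p$ times, with $\alpha=\alpha_l$ at step $l$. Before each application, enlarge $\mathcal S$ if necessary so that the excesses are $p,p-1,\dots,1$. At the end the excess is $0$.

Let $\Pi$ be the composite of all reductions so far. The final $\mathcal L$ will be the preimage under $\Pi$ of a Lagrangian subspace. That subspace meets a negative definite one only in $0$, so

$$\mathcal L\cap\mathcal S=(\ker\Pi)\cap\mathcal S. \tag{12}$$

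The answer is thus independent of all later choices. After the last call, choose any Lagrangian subspace on the remaining coordinates. This fixes $\mathcal L$ and $M$.

It remains to choose the triples. Let $F_l$ be the index set before step $l$, and attach the subscript $l$ to the objects of that step. For $j<l$, put $W_{jl}=\exp((l-j)/(4p\sqrt n))$ and define $f_{jl}\in R^{F_l}$ by

$$f_{j,j+1}=\varphi_j,\qquad f_{j,l+1}=(f_{jl})_{F_{l+1}}-\bigl((0,1,-1)(f_{jl})_{T_l}\bigr)\varphi_l. \tag{13}$$

Any $p$ consecutive steps include one with $\alpha_l=1$. Hence

$$\rho_l/\rho_j=O(W_{jl}^{-4}),\qquad\sum_{l>j}W_{jl}^{-2}=O(\sqrt n),\qquad\sum_{j<l}W_{jl}^{-2}=O(\sqrt n). \tag{14}$$

We draw $T_l$ uniformly from the admissible triples that satisfy

$$|(f_{jl})_i|\le n^{-1/8}W_{jl}\|f_{jl}\|\qquad(i\in T_l,\ j<l). \tag{15}$$

Condition (15) excludes at most $n^{1/4}\sum_jW_{jl}^{-2}=O(n^{3/4})$ indices. So only a fraction $O(n^{-1/4})$ of $F_l^3$ is excluded in all. Write $\mathbb E_l$ for expectation given the steps before $l$. For any $f$ determined by those steps, and any one of the three entries $i$ of $T_l$, the Cauchy–Schwarz inequality gives

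$$\mathbb E_lf_i^2=O(\|f\|^2/n),\qquad|\mathbb E_lf_i|=O\bigl(|e^Tf|/n+n^{-5/8}\|f\|\bigr). \tag{16}$$

We define the certificate $z^*=(x^*,y^*)$ backwards, and write $\zeta=x^*+y^*$. Put $z^*=0$ on $F_J$. In the coordinates of step $l$, put $y^*_{T_l}=0$ and

$$x^*_{T_l}=\rho_l(e-A_l^Te)+C_l^T(2\rho_le-\zeta_{F_{l+1}}). \tag{17}$$

Then $x_i^*y_i^*=0$ for every $i$. By (9), $z^*_{F_l}-\rho_l\mathbf e$ lies in $\mathcal V_l^\perp$. Since $C_le=(\alpha_l+3\eta)u_l$,

$$\pi_l(z^*_{F_l}-\rho_l\mathbf e)=z^*_{F_{l+1}}-\rho_{l+1}\mathbf e. \tag{18}$$

Reductions preserve the form, so $m_l\rho_l^2-\rho_le^T\zeta_{F_l}=\Phi$ for every $l$. Thus $e^T\zeta_{F_l}$ is not random, and it lies in $[0,m_l\rho_l]$. Equation (17) becomes

$$\zeta_{T_l}=t_l\omega_l+\rho_l(e-A_l^Te)-g_l\,(0,1,-1)^T,\qquad g_l=\varphi_l^T\zeta_{F_{l+1}}, \tag{19}$$

where $t_l$ is not random and $\rho_l\sqrt{n/2}\le t_l\le2\rho_l\sqrt n$.

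PROPOSITION 4.1. *With positive probability, $z^*\ge0$ and all its entries are $O(\sqrt n)$.*

*Proof.* Every entry of $\omega_j$ is at least $\eta$, and $\|A_j\|=O(1)$. By (19), it suffices to show that $|g_j|\le\eta\rho_j\sqrt n/2$ for all $j$. Substituting (19) repeatedly and using (13), we get

$$g_j=\sum_{l>j}(f_{jl})_{T_l}^T\bigl(t_l\omega_l+\rho_l(e-A_l^Te)\bigr). \tag{20}$$

We first bound the norms of the $f_{jl}$. Let $f=f_{jl}\ne0$, $T=T_l$, $F'=F_{l+1}$, and $d=(0,1,-1)f_T$. By (13),

$$\|f_{j,l+1}\|^2\le(1+\xi)\|f\|^2,\qquad\xi=\frac{d^2\|\varphi_l\|^2-2d\,f_{F'}^T\varphi_l}{\|f\|^2}.$$

Here $|\xi|=O(\|f_T\|/\|f\|)$, so $\xi$ is bounded and $\mathbb E_l\xi^2=O(1/n)$. Take the expectation over $\tau$ by (10), and then over $T$ by (16), applied to $f$ and to $\Lambda^Tf$. This gives $|\mathbb E_l\xi|=O(n^{-3/4})$. Therefore $\mathbb E_l(1+\xi)^{48}\le1+O(n^{-3/4})$, and

$$\mathbb E\|f_{jl}\|^{96}=O(W_{jl}^{96}).$$

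By Markov's inequality and a union bound over at most $n^2$ pairs, with probability $1-O(1/n)$,

$$\|f_{jl}\|\le n^{1/32}W_{jl}\qquad\text{for all }j<l. \tag{21}$$

Now fix $j$. Let $G_l$ be the event that (21) holds for this $j$ and all second indices up to $l$. This event is determined before step $l$. On $G_l$, condition (15) gives

$$\|(f_{jl})_{T_l}\|=O(n^{-3/32}W_{jl}^2). \tag{22}$$

Every $\varphi$ has sum zero. So by (13), $e^Tf_{jl}$ starts at zero and changes at each step only by the three deleted entries. Summing (22), we obtain $|e^Tf_{jl}|=O(n^{1/2-3/32}W_{jl}^2)$ on $G_l$. Put

$$U_l=\mathbf 1_{G_l}\,\frac{t_l}{\rho_j\sqrt n}\,(f_{jl})_{T_l}^T\omega_l .$$

From (14), (16), and (22),

$$|U_l|=O(n^{-3/32}),\qquad|\mathbb E_lU_l|=O(n^{-1/2-3/32}W_{jl}^{-2}),\qquad\mathbb E_lU_l^2=O(n^{-15/16}W_{jl}^{-2}).$$

Take $\lambda=\pm n^{1/16}$, and use $\exp s\le1+s+s^2$ for $|s|\le1$. Then

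$$\mathbb E_l\exp(\lambda U_l)\le\exp\bigl(O(n^{-1/2}W_{jl}^{-2})\bigr),$$

and so $\mathbb E\exp(\lambda\sum_lU_l)=O(1)$ by (14). It follows that $|\sum_lU_l|\le\eta/4$, except with probability $O(\exp(-\eta n^{1/16}/4))$.

With probability tending to $1$, this bound holds for every $j$ and (21) holds as well. In that case the terms of (20) that contain $t_l$ sum to at most $\eta\rho_j\sqrt n/4$ in absolute value. By (14) and (22), the other terms sum to $O(n^{-3/32}\rho_j\sqrt n)$. ■

THEOREM 4.1. *Let $p\ge1$ and $c>2$. There are $n_0$ and $\kappa>0$ with the following property. Let $n\ge n_0$ and $k\le\kappa n$, and consider any deterministic algorithm that makes at most $k$ calls with at most $p$ columns each. Then there is a positive definite real matrix $M$ such that, with $q=e-Me$ and the central starting point $(e,e)$, the output $x$ is either infeasible or satisfies*

$$x^T(Mx+q)\ge n\left(1-\frac c{\sqrt n}\right)^{k+2}.$$

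*Proof.* We may assume that exactly $k$ calls are made. Fix an outcome of the construction as in Proposition 4.1. By (12), the algorithm run on the resulting $M$ receives exactly the answers given during the construction.

Let $y=Mx+q$ and suppose $(x,y)\ge0$. Apply (12) to the last call. It shows that

$$(x-e,\ y-e)=\Theta(x',y')\qquad\text{with }(x',y')\in\ker\Pi,$$

and in particular $x'^Ty'=0$. By (18), $\Pi$ maps $(x',y')+\mathbf e-z^*$ to $\rho_J\mathbf e$. Hence

$$(x'+e-x^*)^T(y'+e-y^*)=\Phi .$$

Since $z^*$ is nonnegative and complementary,

$$\begin{aligned}
x^Ty&\ge(x-x^*)^T(y-y^*)\\
&=\Phi+\nu\,x'^T(x'+e-x^*)+\nu\,y'^T(y'+e-y^*)\\
&\ge\Phi-\tfrac{\nu}{4}\|\mathbf e-z^*\|^2=\Phi\bigl(1-O(n^{-2})\bigr).
\end{aligned}$$

Each of the $k+2$ calls multiplies $m_l$ by at least $1-6p/n$. It multiplies $\rho_l^2$ by at least $1-2(1+3p\eta)/\sqrt{m_J}$. Also $m_J\ge(1-4p\kappa)n$ for large $n$. Choose $\eta$ and $\kappa<1/(8p)$ so that

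$$\frac{2(1+3p\eta)}{\sqrt{1-4p\kappa}}<c .$$

The stated bound then holds for all large $n$. ■

Taking $k=\lfloor\kappa n\rfloor$ shows that $c_p\le2$. Together with Theorem 3.1, this proves (3).

## 5. CONCLUSIONS

For deterministic algorithms that solve one Newton system with a bounded number of right-hand sides per iteration, the supremum of the attainable constants in the rate $1-c/\sqrt n$ is exactly $2$. The algorithm that approaches it uses no earlier iterate. This bounds the improvements proposed in [3]. With one right-hand side, no extrapolation of any order or frequency can improve the worst-case constant of our $N=2$ method by more than a factor $\sqrt2$. With many right-hand sides, the possible improvement tends to zero.

We have not determined $c_p$ for any single $p$. In particular, we do not know whether extrapolation can take the place of the extra right-hand sides, so that $c_1=2$. By Proposition 3.2, a step-by-step analysis of full Newton steps cannot show this.

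Theorem 4.1 concerns general real monotone matrices and deterministic algorithms. It does not cover randomized methods or methods that read the entries of $M$, and it leaves open the best constant for the subclass of linear programs.
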